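\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\begin{frontmatter}

\title{On the Hardness of Minimum Entropy Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Kova\v{c}evi\'c, Stanojevi\'c and \v{S}enk that finding a minimum entropy coupling of two rational probability distributions is NP-hard, even in the strong sense. The proof is a single reduction from \textsc{Satisfiability}, and it assumes nothing about the hardness of \textsc{Subset sum} or \textsc{3-Partition}. Its main tool is the fact that a sum of real squares vanishes only if every term does. The same construction, with larger numbers, gives ordinary NP-hardness when one marginal has two masses. The related hardness results of these authors are deduced. Finally, their theorem on continuity and extrema of information measures over countable alphabets, for couplings with a marginal of finite entropy, is given an elementary proof.
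\end{abstract}

\end{frontmatter}

\section{Introduction}

A minimum entropy coupling of two probability distributions is a joint distribution of least entropy having them as marginals. Kova\v{c}evi\'c, Stanojevi\'c and \v{S}enk \cite[Thm 3.4, Rem.\ 3.5]{kss} proved that finding one is strongly NP-hard, and NP-hard already when one marginal has two masses. This result motivates a large literature on approximation (see, e.g., \cite{cgv,compton,wang}).

Their proof observes that the joint entropy can equal the entropy of the first marginal precisely when the masses of that marginal can be grouped into the masses of the second. This grouping problem contains \textsc{Subset sum} and \textsc{3-Partition}, whose hardness is then quoted; the account in \cite{eck} proceeds in the same way. The observation takes one line, and we keep it. All of the difficulty lies in the quoted results, above all in the strong NP-completeness of \textsc{3-Partition}, whose standard proof is a chain of four reductions from \textsc{Satisfiability} \cite{gj}. We replace this chain by one short reduction. The simplification is thus of the complete argument, counted from Cook's theorem.

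Section \ref{prelim} fixes the terminology and proves two elementary lemmas.

Section \ref{main} begins with the proof of the theorem. The hardness of the other optimization problems of \cite{kss} is then deduced, and the reduction is compared with earlier ones, from which several of its ingredients come. The section ends with an independent short proof of the continuity theorem of \cite{kss} for countable alphabets, in which the second marginal is either fixed and of finite entropy or confined to a fixed finite alphabet.

\section{Preliminaries}
\label{prelim}

Logarithms are to the base $2$, and terms of zero mass are omitted from entropy sums. Alphabets are finite except in Section \ref{infinite}.

\subsection{Couplings and information measures}

For $P=(p_1,\ldots,p_n)$ and $Q=(q_1,\ldots,q_m)$, let $\C(P,Q)$ be the set of nonnegative matrices $S=(s_{i,j})$ with row sums $p_i$ and column sums $q_j$. Let $\C(P,m)$ be the union of these sets over all distributions $Q$ on $\{1,\ldots,m\}$. We regard $S$ as the distribution of a pair $(X,Y)$, with entropy $H(S)=H(X,Y)=-\sum_{i,j}s_{i,j}\log s_{i,j}$ and mutual information $I(X;Y)=H(Y)-H(Y|X)$.

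\begin{definition}
A coupling is \emph{deterministic} if each of its rows has at most one nonzero entry. A list $(f_1,\ldots,f_n)$ of numbers or polynomials \emph{packs into} a list $(g_1,\ldots,g_m)$ if its entries can be divided into $m$ groups, possibly empty, with sums $g_1,\ldots,g_m$.
\end{definition}

The first lemma is the observation of \cite{kss} mentioned above.

\begin{lemma}
\label{det}
Let $S^*$ minimize $H$ over $\C(P,Q)$. The following are equivalent: $P$ packs into $Q$; $S^*$ is deterministic; $H(S^*)=H(P)$.
\end{lemma}

\begin{proof}
For $S\in\C(P,Q)$, every term of
\begin{equation}
\label{cond}
 H(S)-H(P)=H(Y|X)=\sum_{i,j}s_{i,j}\log\frac{p_i}{s_{i,j}}
\end{equation}
is nonnegative, and all terms vanish exactly when $S$ is deterministic. A deterministic coupling puts each $p_i$ into a single column, so one exists exactly when $P$ packs into $Q$.
\end{proof}

\subsection{Distributions from polynomials}

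The second lemma is the usual device of writing numbers in a base so large that no carries occur \cite{karp,gj}.

\begin{lemma}
\label{base}
Let $f_1,\ldots,f_n,g_1,\ldots,g_m\in\mathbb{Z}[t]$ have positive leading coefficients and degrees at most $d$, and let $\sum_i f_i=\sum_j g_j$. Let $K$ be one plus the sum of the absolute values of all their coefficients, and put $N=\sum_i f_i(K)$. Then $0<N<K^{d+1}$, the lists $P=(f_i(K)/N)$ and $Q=(g_j(K)/N)$ are distributions with positive masses, and $P$ packs into $Q$ if and only if $(f_i)$ packs into $(g_j)$.
\end{lemma}

\begin{proof}
Let $h\in\mathbb{Z}[t]$ be nonzero, of degree $e$, with coefficients whose absolute values sum to less than $K$. At $t=K$ its leading term has absolute value at least $K^e$, while the other terms total less than $K\cdot K^{e-1}$ in absolute value. Hence $h(K)$ has the sign of the leading coefficient. It follows that all $f_i(K)$ and $g_j(K)$ are positive, and that a polynomial $g_j-\sum_{i\in J}f_i$ vanishes at $K$ only if it vanishes identically. The bound on $N$ is immediate.
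\end{proof}

\section{Information measures and couplings}
\label{main}

We call an optimization problem NP-hard if an NP-complete problem can be decided in polynomial time with the help of an oracle returning optimal solutions. It is strongly NP-hard if this holds even when the integers in its instances are written in unary. The only result from complexity theory that we assume is Cook's theorem \cite{cook,gj}, which states that the following problem is NP-complete.

\begin{quote}
\textbf{Problem:} \textsc{Satisfiability}\\
\textbf{Instance:} A list of $k\geq1$ nonempty subsets (\emph{clauses}) of the set of \emph{literals} $\{\pm1,\ldots,\pm v\}$, in which each of $1,\ldots,v$ occurs with some sign.\\
\textbf{Question:} Can one literal of each pair $\{x,-x\}$ be declared true and the other false, so that every clause contains a true literal?
\end{quote}

\subsection{Optimization over $\C(P,Q)$}

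In the problem \textsc{Minimum entropy coupling} one is given $P=(p_1,\ldots,p_n)$ and $Q=(q_1,\ldots,q_m)$ with rational masses, and must find a minimizer of $H$ over $\C(P,Q)$.

\begin{theorem}
\label{mec}
\textsc{Minimum entropy coupling} is NP-hard under either one of the following restrictions:
\begin{enumerate}
\item[(a)] the masses have a common denominator of size $O(n^{12})$;
\item[(b)] $Q$ has two masses.
\end{enumerate}
In particular, it is strongly NP-hard. Under either restriction, it is NP-complete to decide whether some $S\in\C(P,Q)$ has $H(S)=H(P)$.
\end{theorem}

\begin{proof}
By Lemmas \ref{det} and \ref{base}, it suffices to turn an instance of \textsc{Satisfiability} into two suitable lists of polynomials, such that the first packs into the second if and only if the instance is satisfiable. (The decision problem is in NP because a packing is a certificate.)

Put $r=k+v$. List the $k$ clauses and the $v$ pairs $\{x,-x\}$ as $A_j$, $j=r+1,\ldots,2r$. Let $c_j=1$ for a clause and $c_j=k$ for a pair. For polynomials $a_\lambda$ and $b_j$ chosen below, the first list consists of
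\begin{itemize}
\item $k$ \emph{tokens} equal to $a_\lambda$, for every literal $\lambda$;
\item one \emph{selector} $b_j-c_ja_\lambda$, for every $j$ and every $\lambda\in A_j$.
\end{itemize}

(a) Take
\begin{equation}
 a_\lambda=(t-\lambda)^2,\qquad b_j=jt^3 .
\end{equation}
The second list consists of $b_{r+1},\ldots,b_{2r}$ and a \emph{remainder} that makes the totals of the two lists equal. All leading coefficients are positive; that of the remainder is $\sum_j(|A_j|-1)j$.

Given a satisfying assignment, select a true literal from each clause and the false literal from each pair. If $\lambda$ is selected from $A_j$, form a group with sum $b_j$ out of the selector $b_j-c_ja_\lambda$ and $c_j$ tokens $a_\lambda$. There are enough tokens: those of a true literal are needed by at most $k$ clauses, one each, and those of a false literal only by its pair. What is left adds up to the remainder.

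Conversely, given a packing, consider the group with sum $jt^3$. The indices of its selectors add up to $j$. Any two indices add up to more than $2r$, so the group has exactly one selector, and it is $b_j-c_ja_\lambda$ for some $\lambda\in A_j$. Say that $A_j$ selects $\lambda$. The tokens $a_{\mu_1},\ldots,a_{\mu_u}$ in the group then satisfy
\begin{equation}
\label{squares}
 (t-\mu_1)^2+\cdots+(t-\mu_u)^2=c_j(t-\lambda)^2 .
\end{equation}
Setting $t=\lambda$ gives $\mu_1=\cdots=\mu_u=\lambda$, and hence $u=c_j$. Thus a pair uses up all $k$ tokens of the literal it selects, and no clause can select that literal. Declaring false the literals selected by the pairs therefore satisfies every clause.

The length $n$ of the first list exceeds both $r$ and $2vk$. The absolute values of the coefficients of each of its entries sum to at most $2r+k(v+1)^2\leq 2n+n^2$. In Lemma \ref{base} we therefore have $K=O(n^3)$ and $N<K^4=O(n^{12})$.

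(b) Take instead the distinct monomials $a_\lambda=t^{v+\lambda}$ and $b_j=t^{v+j}$, and let the second list consist of $\sum_jb_j$ and the remainder. Each $b_j$ has larger degree than each $a_\lambda$, so the leading coefficients are again positive. A satisfying assignment gives a packing as before, with the $r$ groups merged into one.

Conversely, consider a group with sum $\sum_jb_j$. By the coefficient of $b_j$, it has exactly one selector $b_j-c_ja_{\lambda_j}$ for each $j$. By the coefficient of $a_\lambda$, we have $\sum_{j:\lambda_j=\lambda}c_j\leq k$. So again no clause selects a literal selected by a pair, and the instance is satisfiable. Both $K$ and the degrees are polynomially bounded, so the masses have polynomially many digits.
\end{proof}

\subsection{Optimization over $\C(P,m)$}

In the problem \textsc{Optimal channel} one is given a rational distribution $P$ and an integer $m$, and must find a maximizer of $I(X;Y)$ over $\C(P,m)$. Its hardness \cite[Thm 3.8]{kss} follows by the standard method of equalizing the targets with large extra items, used for example in \cite{cjz}.

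\begin{theorem}
\textsc{Optimal channel} is strongly NP-hard when $m$ is part of the input, and NP-hard for each fixed $m\geq2$.
\end{theorem}

\begin{proof}
Given $P$ and $Q=(q_1,\ldots,q_m)$, define the distribution
\begin{equation}
 P'=\frac1{2m}\,(p_1,\ldots,p_n,\,2-q_1,\ldots,2-q_m).
\end{equation}
Any two of the entries $2-q_j$ add up to at least $3$. Hence, if the entries in parentheses are divided into $m$ groups of sum $2$, each group contains exactly one entry $2-q_j$, and its other entries sum to $q_j$. Thus $P'$ packs into the uniform distribution $U_m$ if and only if $P$ packs into $Q$.

On $\C(P',m)$ we have $I(X;Y)=H(Y)-H(Y|X)\leq\log m$. By \eqref{cond}, equality holds exactly at the deterministic couplings of $P'$ and $U_m$. Inspecting any maximizer therefore decides whether $P$ packs into $Q$. For the first claim use the instances of Theorem \ref{mec}(a), for which $P'$ has denominator $2mN$. For the second use those of Theorem \ref{mec}(b), with $m-2$ zeros appended to $Q$.
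\end{proof}

\subsection{Comments and generalizations}

\subsubsection{Earlier reductions}

Written out from Cook's theorem along the lines of \cite{gj}, the proof of strong NP-hardness in \cite{kss} is
\[
 \textsc{Satisfiability}\to\textsc{3-Sat}\to\textsc{3-Dimensional matching}\to\textsc{4-Partition}\to\textsc{3-Partition},
\]
followed by Lemma \ref{det}. The last arrow can be skipped for this purpose. One still needs the splitting of long clauses, the truth-setting, clause and garbage components of the matching instance, and the actual and dummy items of the partition instance. The proof of Theorem \ref{mec}(a) has no intermediate problem. It uses two kinds of items, and it treats clauses and variables alike through the single identity \eqref{squares}. For part (b) alone the gain is small: the textbook reduction from \textsc{3-Sat} to \textsc{Subset sum} is similar in length and spirit.

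Other routes to hard packing problems are known. Chen, Jansen and Zhang \cite{cjz} start from a restricted form of \textsc{3-Sat} and use five kinds of jobs and four kinds of gaps. Bringmann, D\"urr and W\k{e}grzycki \cite{bdw} start from formulas in which variables occur a bounded number of times. Both constructions are more elaborate than the one above, and they give sharp running time bounds that we do not obtain. Sahu \cite{sahu} starts from \textsc{3-Dimensional matching}. Wojtczak \cite{woj} proves that \textsc{Partition} with rational weights is strongly NP-complete, by way of several variants of \textsc{Satisfiability} and prime denominators; the common denominator there is not polynomially bounded.

The devices in our construction have precedents. Items that complete a prescribed set of other items to a target, as the selectors do, occur in the \textsc{4-Partition} reduction of \cite{gj}. Using squares to force summands to be equal is the idea behind Behrend's progression-free sets \cite{behrend}. Non-averaging sets were applied to the hardness of bin packing by Jansen, Kratsch, Marx and Schlotter \cite{jkms}, and Wang \cite{wang} uses labels of Behrend's type in inapproximability results for couplings. The contribution here is to combine these devices so that an arbitrary formula is encoded in one step.

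\subsubsection{Other functionals}

Recall the R\'enyi entropy $H_\alpha(S)=\frac1{1-\alpha}\log\sum s_{i,j}^\alpha$, where the sum is over the nonzero entries and $H_1=H$. Recall also the divergence $D(S\|T)=\sum s_{i,j}\log(s_{i,j}/t_{i,j})$. The following covers the hardness results of \cite[Sec.\ 3.3]{kss}.

\begin{corollary}
Each of the following problems over $\C(P,Q)$ is strongly NP-hard:
\begin{enumerate}
\item[(i)] minimizing $H_\alpha$, for a fixed $\alpha\in[0,\infty)$;
\item[(ii)] maximizing $D(S\|P\times Q)$;
\item[(iii)] maximizing a fixed dependence measure $\rho$ of nonconstant random variables, provided that $\rho\leq1$, with equality exactly when one variable is a function of the other.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the instances of Theorem \ref{mec}(a). It suffices to show that if a deterministic coupling exists, then every optimal coupling is deterministic.

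For (i) with $\alpha\neq1$, the sum of $s_{i,j}^\alpha$ over the nonzero entries of row $i$ is at least $p_i^\alpha$ if $\alpha<1$, and at most $p_i^\alpha$ if $\alpha>1$. Equality holds exactly when the row has one such entry. Hence $H_\alpha(S)\geq H_\alpha(P)$, with equality exactly for deterministic $S$. The case $\alpha=1$ is Lemma \ref{det}, and so is (ii), since $D(S\|P\times Q)=H(P)+H(Q)-H(S)$. For (iii), all masses are positive and $n>r+1=m$, so $X$ is never a function of $Y$. Thus $\rho=1$ exactly for deterministic $S$.
\end{proof}

\subsection{Infinite alphabets}
\label{infinite}

Now let $P$ and $Q$ be distributions on $\mathbb{N}$, and give the sets of couplings the $\ell_1$ metric. The next result is \cite[Prop.\ 3.12, Thm 3.15]{kss}. It is proved there by constructing explicit $\epsilon$-nets, and by quoting the lower semicontinuity of divergence and a continuity theorem for finite output alphabets. Termwise bounds are enough. The compactness part is the discrete form of a standard argument in optimal transport \cite[Ch.\ 4]{villani}. As in \cite{kss}, a functional that is identically $+\infty$ is treated as a constant.

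\begin{theorem}
The sets $\C(P,Q)$ and $\C(P,m)$ are compact. The functionals $H(X)$, $H(Y)$, $H(X,Y)$, $H(X|Y)$, $H(Y|X)$ and $I(X;Y)$ are uniformly continuous and attain their extrema on $\C(P,m)$, and also on $\C(P,Q)$ if $H(Q)<\infty$.
\end{theorem}

\begin{proof}
On either set $s_{i,j}\leq p_i$, and the column sums are bounded by a summable sequence $(w_j)$, namely $Q$ or the indicator of $\{1,\ldots,m\}$. By the diagonal argument, any sequence in the set has a subsequence $S^{(\nu)}$ converging entrywise to some $S$. Dominated convergence with the bound $p_i$ gives $\sum_i|s^{(\nu)}_{i,j}-s_{i,j}|\to0$ for each $j$. These sums are at most $2w_j$, so a second application gives $\|S^{(\nu)}-S\|_1\to0$. Marginals pass to $\ell_1$ limits, so $S$ lies in the set. This proves compactness.

The function $\eta(x)=-x\log x$ is continuous and concave on $[0,1]$, with values in $[0,1]$. Write
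\begin{equation}
\label{series}
 H(Y|X)=\sum_jh_j(S),\qquad h_j(S)=\sum_{i:\,p_i>0}p_i\,\eta(s_{i,j}/p_i).
\end{equation}
The $i$th term of $h_j$ is at most $p_i$, so $h_j$ is continuous by the Weierstrass M-test. On $\C(P,m)$ the sum over $j$ is finite. On $\C(P,Q)$ Jensen's inequality gives $0\leq h_j(S)\leq\eta(q_j)$, and $\sum_j\eta(q_j)=H(Q)<\infty$, so the M-test applies again. In both cases $H(Y|X)$ is finite and continuous.

The same is true of $H(Y)$, which is either constant or a finite sum of continuous terms. The remaining functionals are $H(X)=H(P)$ and
\[
 H(X,Y)=H(P)+H(Y|X),\quad H(X|Y)=H(X,Y)-H(Y),\quad I(X;Y)=H(Y)-H(Y|X),
\]
so each is either finite and continuous or identically $+\infty$. Compactness now gives uniform continuity and the extrema.
\end{proof}

\section{Conclusions}

The strong NP-hardness of minimum entropy coupling follows from Cook's theorem by one reduction, in which each literal is represented by a square. With monomials in place of the squares, the same reduction gives NP-hardness for a binary marginal. The hardness results of \cite{kss} for channels, R\'enyi entropies of finite order, divergence and dependence measures follow from these instances. Their continuity theorem for countable alphabets needs only dominated convergence and Jensen's inequality.

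\end{document}
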